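\documentclass[runningheads,a4paper,10pt]{llncs}
\usepackage[margin=2.84cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{tcolorbox}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof for the Deadline Equilibrium in Multiple Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the game in which $n$ selfish players each try to send one packet over $k$ shared channels and are always told how many packets remain. Christodoulou, Melissourgos and Spirakis gave a deadline protocol for $n\ge 2k+1$ players. Their main theorem says that it is an equilibrium, with infinite expected latency, and that it is efficient: all packets are delivered in time $\Theta(n/k)$ with probability tending to $1$ as $n\to\infty$.

We give a short, self-contained proof of this theorem. It uses two bounds on the expected outcome of one slot, convexity, and Markov's inequality. The proof covers every fixed $k$. It also covers growing $k$, provided that $n/k\to\infty$ and $\log_2\log_2 k\le(3e-\varepsilon)n/k$ for a fixed $\varepsilon>0$. The original paper asserts efficiency under $n/k\to\infty$ alone. We show separately that the additional condition is needed, and that the constant $3e$ cannot be raised.

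\keywords{Contention resolution, Multiple channels, Ternary feedback, Deadline protocol, Drift analysis}
\end{abstract}

\section{Introduction and Motivation}

Users of a shared communication medium have to hold back their packets, because simultaneous transmissions on a channel destroy each other. A selfish user prefers that the others do the holding back. One therefore looks for a protocol, common to all users, that delivers the packets quickly and that nobody gains by abandoning. With $n$ users and $k$ channels, at least $n/k$ time slots are needed.

Christodoulou, Melissourgos and Spirakis \cite{CMS} proposed such a protocol, called $r$, for users who learn the number of remaining packets. Up to a deadline of about $4en/k$ the users maximize the expected throughput. From then on, each of them occupies one random channel until she succeeds. The main theorem of that work \cite[Theorem 8]{CMS} states that $r$ is an efficient equilibrium protocol for $k\ge1$ and $n\ge 2k+1$.

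Almost all of the effort goes into efficiency. The analysis in \cite{CMS} finds the mean number of successes in a slot by inclusion--exclusion, and cuts the execution at the moment when at most $k$ players remain. It compares each part, by stochastic domination, with a process in which successful players re-enter the game, and then applies Hoeffding's inequality twice. We show that a direct calculation of expectations is enough.

\subsection{Our results}

In Section \ref{sec:main} we prove the theorem of \cite{CMS}, with the same protocol, deadline and notion of equilibrium (Theorem \ref{thm:main}). There is a single lemma, and its idea is as follows. Let $x$ be the number of remaining players per channel. In expectation, a slot shrinks $e^x-1$ by a constant factor, so $\E[x]$ is small after $O(n/k)$ slots. A slot also replaces $x$ by at most $x^2$ in expectation. By Jensen's inequality, about $\log_2\log_2 k$ further slots then turn a small mean into a small probability that anybody remains. No auxiliary process, stopping time or external concentration theorem is involved.

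Efficiency is defined in \cite{CMS} by a limit $n\to\infty$, and we establish it for every fixed $k$. The abstract and the proof in \cite{CMS} assert more, namely that $k$ may grow in any way as long as $n/k\to\infty$. Our proof gives this whenever $\log_2\log_2k\le(3e-\varepsilon)n/k$ for a fixed $\varepsilon>0$. The unrestricted assertion is false. If $n/k\to\infty$ and $\log_2\log_2k\ge(3e+\varepsilon)n/k$, then with high probability some packet is never delivered (Theorem \ref{thm:sharp}). This is shown in Section \ref{sec:sharp}, which plays no part in the proof of Theorem \ref{thm:main}.

\subsection{Related work}

Deadlines were introduced into contention games by Fiat, Mansour and Nadav \cite{FMN}, for one channel with ternary feedback. Christodoulou et al.\ \cite{CGNRS} used them for one channel with acknowledgements only, obtaining an efficient equilibrium with infinite expected latency. For protocol $r$ we know of no analysis other than that of \cite{CMS}. Our argument for the equilibrium property is essentially theirs: with positive probability, the other players block all channels forever.

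The first half of our lemma is an instance of drift analysis. Exponential potentials were used in this way by Hajek \cite{Haj}, and tail bounds from multiplicative drift are due to Doerr and Goldberg \cite{DG}; see Lengler and Steger \cite{LS} for short proofs. Bounding an exponential by its chord is also the first step in Hoeffding's argument \cite{Hoe}. Our potential is chosen to vanish at $0$, so that one inequality serves both above and below $k$ players.

With at most $k$ players, the protocol repeatedly throws balls into bins and removes those that land alone. The squaring of the density in this process and the resulting $\log\log$ time scale are well known (see the exercises in \cite[Chapter 5]{MU}). Bender et al.\ \cite{BFHKL} analysed the process as fixed backoff. Zhou, Calvert and Young \cite{ZCY} simplified that analysis, by proving a negative-correlation property and treating three ranges for the number of balls. For the error probability that we need, the second half of our lemma replaces such arguments by one chain of fractional moments. Section \ref{sec:sharp} follows the customary method of applying a concentration bound in each round.

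\section{The Model and Definitions}

We use the model of \cite{CMS}.

\paragraph{Game structure.}
There are $n$ players and $k$ channels, and time runs in slots $1,2,\dots$. Initially every player is \textit{pending}. In each slot, a pending player either stays silent or transmits on one channel. If she is alone on that channel, she \textit{succeeds} and leaves. In every other case she remains pending.

\paragraph{Transmission protocols.}
Under \textit{ternary feedback}, the number $m$ of pending players is announced before each slot. A \textit{protocol} tells a player how to randomize her next action, given the announcements and her \textit{personal history}, which is the list of her own past actions. Different players randomize independently. We consider \textit{anonymous} protocols, in which everybody is given the same rule.

\paragraph{Latency and efficiency.}
The \textit{latency} $T_i$ of player $i$ is the slot in which she succeeds, or $\infty$ if there is none. The \textit{finishing time} is $T=\max_iT_i$. A protocol is \textit{efficient} if, when all players follow it, $T=\Theta(n/k)$ with probability tending to $1$ as $n\to\infty$. A slot has at most $k$ successes, so $T\ge n/k$ always holds.

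\paragraph{Equilibria.}
The cost of a pending player $i$ after slot $t\ge0$ is the expectation of $T_i$ given her personal history. A history that her protocol cannot produce is evaluated by letting her play the listed actions. A protocol is an \textit{equilibrium} if, while the others follow it, no player can lower this cost by switching protocol after any slot $t\ge 0$ and any personal history.\footnote{A deviation may use the announcements, but the cost is conditioned on the personal history, as in the formula for expected latency in \cite{CMS}. The theorem would be false if the cost were also conditioned on the announcements: a player who hears $m=2$ after the deadline gains by staying silent once.}

\paragraph{Notation.}
We put $\rho=n/k$ and let $L$ be the least integer $L\ge0$ with $k\le2^{2^L}$. Thus $L=\lceil\log_2\log_2k\rceil$ for $k\ge2$. By $x_t$ we denote the number of pending players after slot $t$, divided by $k$, so $x_0=\rho$. We take $0^0=1$.

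\section{The Deadline Protocol for Ternary Feedback}\label{sec:main}

We begin with the rule that the players follow before the deadline.

\begin{tcolorbox}
\textbf{\underline{Protocol $SOP$}} \cite{CMS}\textbf{:}\\
When $m$ players are pending, choose each channel with probability $1/\max\{m,k\}$, and stay silent with the remaining probability.
\end{tcolorbox}

\begin{lemma}\label{lem:tail}
Let $0<\lambda\le1$ and $\delta=(1-e^{-\lambda})/e$. If all players follow $SOP$, then for every integer $t\ge0$,
\[
\Pr(T>t)\le\frac2\lambda\,e^{\lambda\rho-\delta(t-L)} .
\]
\end{lemma}

\begin{proof}
Consider a slot that starts with $m=kx\ge1$ pending players and ends with $kx'$ of them. Put $d=\max\{m,k\}$ and $s=m/d=\min\{x,1\}$. Then $x-s\le x'\le x$, and
\begin{equation}\label{eq:slot}
\E[x-x']\ge s/e,\qquad\qquad \E[x']\le x^2 .
\end{equation}
The first bound holds because each player succeeds with probability $\frac kd(1-\frac1d)^{m-1}\ge\frac kd(1-\frac1d)^{d-1}\ge\frac{k}{ed}$. The second is trivial if $x\ge1$. If $x<1$, it holds because each player transmits, and collides with probability at most $(m-1)/k\le x$.

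Let $\Phi(x)=e^{\lambda x}-1$. We have $\Phi(x-s)\le e^{-\lambda}\Phi(x)$, since the left side is $0$ for $x\le1$ and $e^{-\lambda}e^{\lambda x}-1$ for $x>1$. The convex function $\Phi$ lies below its chord on $[x-s,x]$, so
\[
\E[\Phi(x')]\le\Phi(x)-\frac{\E[x-x']}{s}\bigl(\Phi(x)-\Phi(x-s)\bigr)\le(1-\delta)\,\Phi(x).
\]
For $0<a\le1$, Jensen's inequality and (\ref{eq:slot}) give
\[
\E[(x')^a]\le(\E[x'])^a\le x^{2a}.
\]
Both conclusions remain true when $x=0$.

We may assume $t\ge L$, since otherwise the claimed bound exceeds $1$. Apply the second conclusion to slots $t,t-1,\dots,t-L+1$, then use $\lambda x\le\Phi(x)$, and apply the first conclusion to the remaining $t-L$ slots:
\[
\E\bigl[x_t^{1/2^L}\bigr]\le\E\bigl[x_{t-L}\bigr]\le\frac1\lambda\,\E\bigl[\Phi(x_{t-L})\bigr]\le\frac1\lambda(1-\delta)^{t-L}\,\Phi(\rho)\le\frac1\lambda\,e^{\lambda\rho-\delta(t-L)}.
\]
If $T>t$, then $x_t\ge1/k$, and hence $x_t^{1/2^L}\ge1/2$. Markov's inequality finishes the proof. \qed
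\end{proof}

We now add the deadline and prove the main theorem.

\begin{tcolorbox}
\textbf{\underline{Protocol $r$}} \cite{CMS}\textbf{:}\\
Let $t_0$ be $4e(n-k)/k$, rounded to an integer in either direction. Follow $SOP$ in slots $1,\dots,t_0-1$. If still pending, pick a uniformly random channel and transmit on it in every slot from $t_0$ on.
\end{tcolorbox}

\begin{theorem}\label{thm:main}
For every $k\ge1$, protocol $r$ with $n\ge2k+1$ players is an equilibrium, and it is efficient as $n\to\infty$ with $k$ fixed. More precisely:
\begin{enumerate}
\item[(a)] If the other players follow $r$, a pending player has infinite cost after every personal history, whichever protocol she continues with.
\item[(b)] If all players follow $r$, then $\Pr(T\ge t_0)\le2\exp\bigl(3+\frac L4-\frac{3n}{2k}\bigr)$.
\item[(c)] If all players follow $r$ and $k$ varies with $n$, then $\Pr(T\ge t_0)\to0$, provided that $n/k\to\infty$ and $L\le(3e-\varepsilon)n/k$ for a fixed $\varepsilon>0$.
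\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix a player $i$. Choose $2k$ of the other players and associate two of them with each channel. Let $J$ be the event that each of these players transmits on her channel in all of the slots $1,\dots,t_0$. While they do so, nobody succeeds, and they do so once more with probability at least $n^{-2k}$, regardless of what anyone else does. Hence $\Pr(J)>0$. On $J$ they block all channels forever, so $T_i=\infty$.

The event $J$ keeps positive probability when we condition on $i$ being pending with a given personal history. Indeed, on $J$ she is always pending and $m=n>k$. So $r$ gives positive probability to each of her actions before the deadline and to each channel at the deadline. Every history that $r$ can produce therefore occurs together with $J$ with positive probability. Any other history is played deterministically, and the previous paragraph applies directly. Thus all continuations have infinite cost, and $r$ is an equilibrium.

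(b) Protocols $r$ and $SOP$ agree up to slot $t=t_0-1\ge4e(\rho-1)-2$. Apply Lemma \ref{lem:tail} with $\lambda=1$. Then $\delta<1/4$ and $4e\delta>5/2$, so the exponent is at most
\[
\rho-\tfrac52(\rho-1)+\tfrac14(L+2)=3+\tfrac14L-\tfrac32\rho .
\]
For fixed $k$ this tends to $-\infty$ as $n\to\infty$. So $n/k\le T<t_0\le4en/k$ with probability tending to $1$, and $r$ is efficient.

(c) For the same $t$ we now have $t-L\ge(e+\varepsilon)\rho-4e-2$. Since $\delta/\lambda\to1/e$ as $\lambda\to0$, we can fix $\lambda$ with $(e+\varepsilon)\delta>\lambda$. The bound of Lemma \ref{lem:tail} then tends to $0$. \qed
\end{proof}

The failure probability stated in the proof in \cite{CMS} is $2\exp(-(\rho-1)/(2e))$. The bound in (b) is smaller whenever $L\le5\rho-11$.

\section{A Limit on the Number of Channels}\label{sec:sharp}

Here we show that the condition in Theorem \ref{thm:main}(c) is forced by the protocol. It does not appear in \cite{CMS} because of a step in the proof of Lemma 10(b) there. That step takes the number of successes among $m\le k$ players to dominate stochastically the number among $k$ players. For $m<k$ this fails, since the former is at most $m$ while the latter can equal $k$.

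We use McDiarmid's inequality \cite{McD}. If $Z$ is a function of at most $n$ independent variables, and changing one variable changes $Z$ by at most $b$, then $\Pr(Z\le\E[Z]-u)\le\exp(-2u^2/(nb^2))$ for all $u>0$.

\begin{theorem}\label{thm:sharp}
Fix $\varepsilon>0$, and suppose that $n/k\to\infty$ and $L\ge(3e+\varepsilon)n/k$. If all players follow $r$, then $\Pr(T=\infty)\to1$.
\end{theorem}

For example, the hypothesis holds for $k=2^{2^{9j}}$ and $n=jk$ as $j\to\infty$.

\begin{proof}
Under $r$, players who collide in slot $t_0$ collide forever. If at most $k$ players enter that slot, $r$ acts in it as $SOP$ does. If more enter it, both protocols leave somebody pending. So it suffices to show that $x_{t_0}>0$ with high probability under $SOP$.

The hypothesis gives $k\to\infty$ and $\rho,t_0=O(\log\log k)$. Put $\eta=k^{-1/3}$. Changing one player's action in a slot affects at most two channels, so it changes the number of successes by at most $2$. By McDiarmid's inequality and a union bound, with probability at least $1-t_0\exp(-k^{1/3}/(2\rho))=1-o(1)$ we have
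\begin{equation}\label{eq:track}
x_{t+1}\ge\E[x_{t+1}\mid x_t]-\eta\qquad\text{for all }0\le t<t_0 .
\end{equation}
Assume that (\ref{eq:track}) holds and that $\rho$, and hence $k$, is large.

With $m>k$ players pending, the expected decrease of $x_t$ is $(1-1/m)^{m-1}\le(1-1/k)^{k-1}$. The actual decrease is therefore at most $c=(1-1/k)^{k-1}+\eta$, where $c=1/e+o(1)<1/2$. If $x_{t_0}>1$ we are done. Otherwise, let $\tau\le t_0$ be the first time with $x_\tau\le1$. Then $x_\tau\ge1/2$ and $\tau\ge(\rho-1)/c$, so
\begin{equation}\label{eq:left}
t_0-\tau\le(3e+o(1))\rho\le L-5 .
\end{equation}

With $2\le m\le k$ players pending, each fails with probability
\[
1-(1-1/k)^{m-1}\ge1-e^{-(m-1)/k}\ge\frac{m-1}{2k}\ge\frac m{4k},
\]
and so (\ref{eq:track}) gives $x_{t+1}\ge x_t^2/4-\eta$. Let $y_j=8\cdot16^{-2^j}$, so that $y_0=1/2$ and $y_j^2/4=2y_{j+1}$. Since $k>2^{2^{L-1}}$, for $j\le L-5$ we have $y_j\ge k^{-1/4}\ge\eta\ge2/k$. By (\ref{eq:left}) and induction, $x_{\tau+j}\ge y_j$ for $0\le j\le t_0-\tau$, the inductive step being $x_{\tau+j+1}\ge2y_{j+1}-\eta\ge y_{j+1}$. In particular $x_{t_0}>0$. \qed
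\end{proof}

\section{Open Problems}

Our two theorems do not decide how $r$ behaves when $L/\rho\to3e$. It would also be useful to have an equally short analysis for acknowledgement-based feedback, where the players can only estimate $m$. Finally, the equilibrium property of $r$ rests on all expected latencies being infinite. We have not addressed the question, raised in \cite{CMS}, of whether several channels admit an efficient anonymous equilibrium with finite expected latency.

\end{document}
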